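\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Z}{\mathbb Z}

\title{Equilibria Interchangeability on Cayley Graphs, with Countermodels of Optimal Order on Grids and Circles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Protzman showed that three axioms describe the interchangeability of pure Nash equilibria between pairs of players in cellular games on the line. They proposed two-dimensional and circular games as the next cases. This paper shows that the same axioms are sound and strongly complete on the Cayley graph of every nontrivial finitely generated group. The main technical result determines how many strategies completeness requires on the grid $\Z^d$, for each fixed $d$. For formulas that compare players at distance at most $n$, the answer is $\Theta(n^{d/(2d+1)})$. On the line this gives $\Theta(n^{1/3})$, where the original proof uses up to $2^{\Theta(n^2\log n)}$. On a circle of $m$ players the answer is $\Theta(m^{1/3})$. The paper also shows that the smallest game on the line whose only positive distance of non-interchangeability is $n$ has $n^{1/4}+O(\log^2 n)$ strategies, and it characterizes the interchangeability relations of finite games on grids.
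\end{abstract}

\section{Introduction}

\paragraph{Cellular Games.}

In a cellular game, as defined by Harjes and Naumov~\cite{hn}, there is one player at each integer. All players have the same strategies and the same pay-off function, and the pay-off of a player depends only on her own choice and on the choices of her neighbors. This definition makes sense on any Cayley graph, in particular on a grid or a circle. All equilibria in this paper are pure.

As an example on the line, let each player $a$ choose four bits $x_a,y_a,l_a,r_a\in\Z_2$, and let her be paid exactly when
$$x_{a-1}=r_a+l_{a+1}\quad\mbox{and}\quad r_{a-1}+l_a=y_{a+1}.$$
She can always meet both conditions by adjusting $r_a$ and $l_a$. The equilibria are therefore the profiles in which $x_a=r_{a+1}+l_{a+2}=y_{a+3}$ for each $a$. One bit travels three steps, although neither of the two players who carry it learns its value.

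\paragraph{Interchangeability.}

Players $a$ and $b$ are {\em interchangeable}, written $a\parallel b$, if any equilibrium strategy of $a$ and any equilibrium strategy of $b$ are played together in some equilibrium. The notion originates with Nash~\cite{nash}. In the example, two distinct players are interchangeable unless they are three steps apart.

Naumov and Protzman~\cite{np} constructed, for each $n$, a game $G_n$ on the line in which two distinct players are interchangeable unless they are $n$ steps apart. Using products of these games, they proved that all propositional properties of $\parallel$ on the line follow from three axioms: Reflexivity, Homogeneity, and Symmetry. They left two-dimensional and circular games open.

We settle both cases. The three axioms are complete on the Cayley graph of every nontrivial finitely generated group, and they remain complete for infinite sets of assumptions (Theorem~\ref{strong}).

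\paragraph{Number of Strategies.}

For $n\ge 3$, the game $G_n$ has $(n+1)^{2n-2}$ strategies. To refute a formula that compares players at distance at most $n$, the proof in~\cite{np} uses $2^{\Theta(n^2\log n)}$ strategies in the worst case. Our main result, Theorem~\ref{optimal}, is a completeness theorem with a bound of the optimal order. Let $k_d(n)$ be the least $k$ such that every unprovable formula of this kind on the grid $\Z^d$ fails in a game with at most $k$ strategies. Then
$$n^{d/(2d+1)}\le k_d(n)\le C_d\, n^{d/(2d+1)},$$
where $C_d$ depends only on $d$. The order is thus $n^{1/3}$ on the line and $n^{2/5}$ in the plane. For arbitrary formulas on a circle of $m$ players, it is $m^{1/3}$.

The exponent comes from the pay-off table, which has $k^{2d+1}$ entries and must store about $n^d$ bits. The difficulty is to use a constant fraction of this capacity. To do so, we deliver different residues of the vector between two players to different cells of one neighborhood, and we make sure that the delivery creates no unwanted dependence.

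Two further results concern finite games whose interchangeability relation is prescribed at all distances. The smallest game on the line with the same relation as $G_n$ has $n^{1/4}+O(\log^2n)$ strategies (Theorem~\ref{single}). The relations of finite games are, subject to the axioms, exactly the eventually periodic ones on the line, and exactly those with recursively enumerable complement on grids of dimension at least two (Theorem~\ref{classification}).

\paragraph{Related Work.}

The closest work is~\cite{np}, and we know of no later improvement of its theorem. From it we take the axioms, the idea of running several games in parallel, and the use of matching pennies to destroy unwanted equilibria. Harjes and Naumov~\cite{hn} axiomatized a different relation, functional dependence, on the line. Daskalakis and Papadimitriou~\cite{dp} studied the complexity of equilibria in games on grids, and they also found a sharp difference between one and two dimensions.

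Splitting a value into additive shares is a standard device. Parity constructions of this kind appear in completeness proofs for independence by Geiger, Paz, and Pearl~\cite{gpp} and by More and Naumov~\cite{mn}. The lower bound in Theorem~\ref{optimal} is a Shannon-style counting argument. Theorem~\ref{single} builds on the known fact that about $\sqrt n$ states are necessary and sufficient for a nondeterministic automaton that accepts all unary words except the one of length $n$; see Gasarch et al.~\cite{gasarch}. We reprove the two bounds in the form we need. What we add there is a way to simulate about $k^2$ states with about $k$ strategies, without any other dependence. Theorem~\ref{classification} uses the simulation theorem of Durand, Romashchenko, and Shen~\cite{drs} and of Aubrun and Sablik~\cite{as}.

Section~\ref{syntax} defines the games and the language. Section~\ref{axioms} lists the axioms, and Section~\ref{soundness} checks their soundness. Section~\ref{completeness} builds games on arbitrary groups, then small games on grids and circles, and ends with the two completeness theorems. Section~\ref{finite} proves the two further results, and Section~\ref{conclusion} lists the questions that remain.

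\section{Syntax and Semantics}\label{syntax}

Fix a nontrivial group $\Gamma$ and a finite generating set $\Sigma=\Sigma^{-1}$ that does not contain the identity $1$. Let $N=\Sigma\cup\{1\}$. The players are the elements of $\Gamma$, and the neighbors of $a$ are the players $as$ with $s\in\Sigma$.

The {\em grid} is $\Z^d$ with $\Sigma=\{\pm\epsilon_1,\dots,\pm\epsilon_d\}$, where $\epsilon_j$ are the unit vectors. The {\em line} is the grid with $d=1$. The {\em circle} is $\Z_m$ with $m\ge3$ and $\Sigma=\{\pm1\}$; for the circle we put $d=1$ and $\epsilon_1=1$. These groups are written additively.

\begin{definition}
The set $\Phi$ of formulas is generated from $\bot$ and the atoms $a\parallel b$, where $a,b\in\Gamma$, by the connective $\to$. The displacements of a formula are the elements $a^{-1}b$ for its atoms $a\parallel b$. On the grid, a formula has range at most $n$ if all its displacements lie in $[-n,n]^d$.
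\end{definition}

The other connectives are the usual abbreviations. A {\em profile} over a set $S$ is an element $e=\langle e_a\rangle_{a\in\Gamma}$ of $S^\Gamma$. Its {\em window} at $a$ is $e[a]=\langle e_{as}\rangle_{s\in N}\in S^N$.

\begin{definition}
A cellular game $G=(S,u)$ consists of a nonempty set $S$ of strategies and a function $u:S^N\to\mathbb R$. A profile $e$ is a Nash equilibrium if no player $a$ can increase $u(e[a])$ by changing $e_a$ alone. The set of equilibria is denoted by $NE(G)$. A game is finite, or countable, if $S$ is.
\end{definition}

\begin{definition}
We write $G\vDash a\parallel b$ if for all $e',e''\in NE(G)$ some $e\in NE(G)$ has $e_a=e'_a$ and $e_b=e''_b$. The relation $\vDash$ extends to $\Phi$ by the classical truth tables.
\end{definition}

On the line, this is the semantics of~\cite{np}. The set $NE(G)$ is {\em invariant}: together with $e$, it contains each translate $\langle e_{ca}\rangle_{a\in\Gamma}$.

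\begin{definition}
Let $X\subseteq S^\Gamma$ be invariant. A symbol $x\in S$ occurs in $X$ if $e_1=x$ for some $e\in X$. A pair $(x,y)$ occurs at displacement $g$ if $e_1=x$ and $e_g=y$ for some $e\in X$. The dependence set $\Delta(X)$ consists of all $g$ such that some pair of occurring symbols does not occur at displacement $g$.
\end{definition}

We write $\Delta(G)$ for $\Delta(NE(G))$. By invariance,
\begin{equation}\label{atom}
G\vDash a\parallel b\quad\mbox{if and only if}\quad a^{-1}b\notin\Delta(G).
\end{equation}
A set $D\subseteq\Gamma$ is {\em admissible} if $1\in D$ and $D=D^{-1}$.

\section{Axioms}\label{axioms}

The logical system has the propositional tautologies, the Modus Ponens rule, and the axioms of~\cite{np} in group notation:
\begin{enumerate}
\item Reflexivity: $a\parallel a\to a\parallel b$,
\item Homogeneity: $a\parallel b\to ca\parallel cb$,
\item Symmetry: $a\parallel b\to b\parallel a$.
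\end{enumerate}
We write $\Psi\vdash\phi$ if $\phi$ can be derived in this system from the set of formulas $\Psi$.

\begin{lemma}\label{mcs}
Let $M\subseteq\Phi$ be a maximal consistent set, and let $D_M=\{g\mid 1\parallel g\notin M\}$. Then $D_M$ is empty or admissible. If $\Delta(G)$ and $D_M$ contain the same displacements of a formula $\psi$, then $G\vDash\psi$ if and only if $\psi\in M$.
\end{lemma}
\begin{proof}
By Homogeneity, $a\parallel b\in M$ if and only if $a^{-1}b\notin D_M$. Hence Symmetry gives $D_M=D_M^{-1}$. If $1\notin D_M$, then $D_M$ is empty by Reflexivity. The last claim holds for atoms by~(\ref{atom}) and follows for all formulas by induction.
\end{proof}

\section{Soundness}\label{soundness}

The soundness arguments of~\cite{np} work on any group. In our notation they are as follows.

\begin{lemma}[reflexivity]
If $G\vDash a\parallel a$, then $G\vDash a\parallel b$.
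\end{lemma}
\begin{proof}
Two different strategies cannot occur as a pair at displacement $1$. So at most one strategy occurs in $NE(G)$, and then $\Delta(G)$ is empty.
\end{proof}

\begin{lemma}[homogeneity]
If $G\vDash a\parallel b$, then $G\vDash ca\parallel cb$.
\end{lemma}
\begin{proof}
Apply~(\ref{atom}), noting that $(ca)^{-1}cb=a^{-1}b$.
\end{proof}

\begin{lemma}[symmetry]
If $G\vDash a\parallel b$, then $G\vDash b\parallel a$.
\end{lemma}
\begin{proof}
Exchange $e'$ and $e''$ in the definition of $\vDash$.
\end{proof}

\section{Completeness}\label{completeness}

By Lemma~\ref{mcs}, our task is to construct games with prescribed dependence sets. We first show that it is enough to construct local constraints.

\subsection{From rules to games}

\begin{definition}
A rule is a pair $(S,T)$ with $T\subseteq S^N$. Its solutions are the profiles over $S$ all of whose windows belong to $T$.
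\end{definition}

The equilibria of a game are the solutions of a rule: take the windows in which the central strategy is a best response. The converse costs four strategies.

\begin{lemma}\label{rule}
For each rule $(S,T)$ there is a game, whose strategies are the elements of $S$ and four others, such that its equilibria are exactly the solutions of the rule.
\end{lemma}
\begin{proof}
Add a disjoint copy of $\Z_2^2$ to $S$. Let $\alpha$ and $\beta$ be the two coordinate functions on $\Z_2^2$, extended by zero to $S$. Fix $s\in\Sigma$ and put
$$u(e[a])=
\begin{cases}
2&\mbox{if $e[a]\in T$},\\
1&\mbox{if $e_a$ is the new strategy $(\beta(e_{as}),\alpha(e_{as^{-1}})+1)$},\\
0&\mbox{otherwise.}
\end{cases}$$
A solution gives everybody the largest pay-off, so it is an equilibrium.

Conversely, let $e$ be an equilibrium. Each player can secure pay-off $1$, so nobody gets $0$. Suppose that $e[a]\notin T$. Then $a$ gets $1$ and $e_a\notin S$. Since $a$ is a neighbor of $as$, we have $e[as]\notin T$, and so $as$ gets $1$ too. Therefore $\alpha(e_a)=\beta(e_{as})=\alpha(e_a)+1$, which is impossible.
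\end{proof}

\subsection{Rule $R_g$}

This rule generalizes the example in the introduction. Let $g\ne1$, and let $1=p_0,p_1,\dots,p_n=g$ be a shortest path in the Cayley graph. Define the {\em blocks} $B_0,\dots,B_k$ to be the sets
$$\{p_0\},\ \{p_1,p_2\},\ \{p_2,p_3\},\ \dots,\ \{p_{n-2},p_{n-1}\},\ \{p_n\}.$$
If $n\le2$, the only blocks are $\{p_0\}$ and $\{p_n\}$. In all cases, $B_i\cup B_{i+1}\subseteq p_{i+1}N$.

\begin{definition}
A symbol $x$ of the rule $R_g$ consists of one bit $x(i,p)\in\Z_2$ for each $i\le k$ and each $p\in B_i$. For a profile $e$ and $c\in\Gamma$, let
$$P_i(c)=\sum_{p\in B_i}e_{cp}(i,p).$$
The rule requires that $P_i(c)=P_{i+1}(c)$ for all $c\in\Gamma$ and $i<k$.
\end{definition}

This is a rule because each equation is a condition on the window at $cp_{i+1}$, and the form of the condition does not depend on $c$. The zero profile is a solution.

\begin{lemma}\label{rg}
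If $A\subseteq\Gamma$ has at most two elements and is not of the form $\{c,cg\}$, then every assignment of symbols to $A$ extends to a solution of $R_g$. Some pair of symbols does not occur in the solutions at displacement $g$.
\end{lemma}
\begin{proof}
Each bit $e_a(i,p)$ appears in exactly one sum, namely $P_i(ap^{-1})$. The assignment fixes all terms of $P_i(c)$ only if $cB_i\subseteq A$. The union of two different blocks has at least three elements, except for $B_0\cup B_k=\{1,g\}$. Thus, for each $c$, at most one of the sums $P_0(c),\dots,P_k(c)$ has all its terms fixed. Each of the others has a free bit, and we use these bits to make the sums equal.

For the second claim, every solution has $e_1(0,1)=P_0(1)=P_k(1)=e_g(k,g)$.
\end{proof}

\subsection{Sum of rules}

\begin{theorem}\label{realization}
For each admissible $D\subseteq\Gamma$ there is a countable game $G$ with $\Delta(G)=D$. If $D$ is finite, then $G$ can be chosen finite.
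\end{theorem}
\begin{proof}
Let $R_1$ be the rule over $\Z_2$ that allows all windows. Let $S$ be the set of families $\langle x^g\rangle_{g\in D}$ in which $x^g$ is a symbol of $R_g$ and only finitely many $x^g$ are nonzero. This set is countable, and it is finite if $D$ is. Require that, for each $g\in D$, the $g$-th component of the profile be a solution of $R_g$.

Let $A=\{1\}$, or let $A=\{1,h\}$ with $h\notin D$. Since $D=D^{-1}$, the set $A$ is not of the form $\{c,cg\}$ with $g\in D\setminus\{1\}$. Any assignment of symbols to $A$ extends to a solution: apply Lemma~\ref{rg} to the finitely many components $g\neq1$ in which the assignment is not zero, and extend the other components by zero. Hence all symbols occur, and no $h\notin D$ is in the dependence set.

The identity is in the dependence set because $|S|\ge2$. Every other $g\in D$ is in it by the second claim of Lemma~\ref{rg}. Now apply Lemma~\ref{rule}.
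\end{proof}

\subsection{Hidden labels}

We turn to small games. From here through Section~\ref{combine}, $\Gamma$ is a grid or a circle, and $S$ is finite.

\begin{definition}
A set $Y\subseteq S^\Gamma$ is $h$-sofic if there is a rule over $S\times H$, with $|H|=h$, whose solutions become exactly the members of $Y$ when their $H$-components are erased. The elements of $H$ are called labels.
\end{definition}

These are the sofic shifts of symbolic dynamics, with a count of the labels. The union of an $h_1$-sofic set and an $h_2$-sofic set is $(h_1+h_2)$-sofic. Indeed, take disjoint sets of labels and allow the windows of both rules. Since the graph is connected, a solution uses the labels of only one of them.

The next lemma shows that players can carry labels without affecting interchangeability. Sharing each label between neighbors would hide it from all pairs of non-adjacent players. An additional correction takes care of adjacent ones.

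\begin{lemma}[hiding]\label{hiding}
If $Y\subseteq S^\Gamma$ is $h$-sofic and at least two symbols occur in $Y$, then there is a game $G$ with $|S|h^{4d}+4$ strategies such that $\Delta(G)=\Delta(Y)$.
\end{lemma}
\begin{proof}
Let $(S\times H,T)$ be a rule that witnesses the assumption, with $H=\Z_h$, and let $X$ be its set of solutions. For $x,y\in S$ and $j\le d$, let $L_j(x,y)$ be the set of all $(\eta,\eta')\in H^2$ such that $((x,\eta),(y,\eta'))$ occurs in $X$ at displacement $\epsilon_j$. Fix a map $\pi_{j,x,y}:H^2\to H^2$. If $L_j(x,y)$ is nonempty, choose this map so that it has image $L_j(x,y)$ and fixes each element of that image.

A {\em new symbol} is a pair $(x,\rho)$, where $x\in S$ and $\rho$ assigns a {\em share} $\rho(s)\in H^2$ to each $s\in\Sigma$. There are $|S|h^{4d}$ new symbols. In a profile $\langle(x_a,\rho_a)\rangle_a$, the {\em value} of the edge from $a$ to $b=a+\epsilon_j$ is
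$$\pi_{j,x_a,x_b}\bigl(\rho_a(\epsilon_j)+\rho_b(-\epsilon_j)\bigr)\in H^2.$$
We read it as a label proposed for $a$ followed by a label proposed for $b$. The new rule allows the window at $a$ under two conditions:
\begin{enumerate}
\item all edges at $a$ propose the same label for $a$,
\item the $S$-components of the window, with the labels proposed by these edges, form a member of $T$.
\end{enumerate}

In a solution of the new rule, every player has a well-defined label, and these labels give a member of $X$. So the $S$-components form a member of $Y$.

Conversely, a member of $X$ yields a solution of the new rule once we choose the shares so that the value of each edge is the pair of labels of its ends. Each share affects only one edge. If at least one share of an edge is still free, we can make the sum of its shares equal to the required pair, which $\pi$ then fixes. In particular, $(x,\rho)$ occurs whenever $x$ occurs in $Y$.

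Now suppose that $(x,y)$ occurs in $Y$ at displacement $v\ne0$, and place arbitrary new symbols $(x,\rho)$ at $0$ and $(y,\rho')$ at $v$. If $v\notin\Sigma$, take any member of $X$ with $x$ at $0$ and $y$ at $v$. Every edge has a free share, so we obtain a solution. If $v\in\Sigma$, the value of the edge between $0$ and $v$ is already determined. By the choice of $\pi$, some member of $X$ has $x$ at $0$, $y$ at $v$, and exactly these labels at the two players. Start from that member. All other edges have a free share, so we again obtain a solution.

Thus a pair of new symbols occurs at a displacement $v\neq0$ if and only if the pair of their $S$-components does so in $Y$. Both dependence sets contain $0$, so they are equal. Apply Lemma~\ref{rule}.
\end{proof}

From now on, $S$ contains a symbol $\sigma$, the {\em source}, and other symbols $\tau_z$, the {\em sinks}, indexed by a nonempty finite set $Z$. A displacement $v\ne0$ is {\em open} in $Y$ if, for every $z\in Z$, the pair $(\sigma,\tau_z)$ occurs in $Y$ at displacement $v$.

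\begin{lemma}\label{open}
For each $h$-sofic $Y\subseteq S^\Gamma$ there is a game $G$ with $|S|(h+2)^{4d}+4$ strategies such that $v\notin\Delta(G)$ if and only if $v\neq 0$ and both $v$ and $-v$ are open in $Y$.
\end{lemma}
\begin{proof}
Add to $Y$ all profiles without a source and all profiles without a sink. Both sets are $1$-sofic. In the union, all pairs other than $(\sigma,\tau_z)$ and $(\tau_z,\sigma)$ occur at all nonzero displacements. The excepted pairs occur exactly where they do in $Y$. Apply Lemma~\ref{hiding}.
\end{proof}

\subsection{Tables on the grid}

\begin{definition}
For positive integers $p$ and $q$, a $(p,q)$-table is a set $\Theta\subseteq\Z^d\times Z$ such that membership of $(v,z)$ depends only on $z$, on $v\bmod p$, and on $v\bmod q$.
\end{definition}

Residues of vectors are taken coordinatewise. In this subsection and the next, we fix $K\ge\max(p,q)$ and let
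$$S=\{\sigma\}\cup\{\tau_z\mid z\in Z\}\cup\{0,1,\dots,K\}.$$

\begin{lemma}\label{grid}
For each $(p,q)$-table $\Theta$ there is a $7^{2d}$-sofic set $Y\subseteq S^{\Z^d}$ such that $(\sigma,\tau_z)$ occurs in $Y$ at a displacement $v\neq0$ if and only if $(v,z)\in\Theta$.
\end{lemma}
\begin{proof}
The {\em tag} $\overline t$ of an integer $t$ is $t$ itself if $|t|\le1$, and otherwise consists of the sign and the parity of $t$. There are seven tags, and
\begin{equation}\label{outward}
\mbox{$\overline t$ determines $\overline{t+1}$ if $t\ge0$, and determines $\overline{t-1}$ if $t\le0$.}
\end{equation}
Tags of vectors are taken coordinatewise.

Next we define subsets of $\Z^d$ called {\em tracks}. Each has a direction and a modulus. If $d\ge2$, then for each direction $j\le d$ there are two tracks:
$$\epsilon_{j+1}+2\Z\epsilon_j\ \mbox{ of modulus $p$},\qquad -\epsilon_{j+1}+2\Z\epsilon_j\ \mbox{ of modulus $q$},$$
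where $\epsilon_{d+1}=\epsilon_1$. If $d=1$, there are four tracks, all of direction $1$. The positive odd numbers and the negative odd numbers are tracks of modulus $p$. The positive even numbers and the negative even numbers are tracks of modulus $q$. In both cases the tracks are pairwise disjoint and do not contain $0$. The tag of a vector determines on which track, if any, it lies.

For $a\ne b$ and $(b-a,z)\in\Theta$, define a {\em standard profile} as follows. Player $c$ has the label $(\overline{c-a},\overline{c-b})$. Player $a$ shows $\sigma$ and player $b$ shows $\tau_z$. Any other player $c$ shows
\begin{equation}\label{counter}
(c_j-a_j)\bmod\mu
\end{equation}
if $c-b$ lies on a track of direction $j$ and modulus $\mu$, and shows $0$ if it lies on no track. We read $\sigma$ as the number $0$, so that~(\ref{counter}) is also correct for $c=a$. The rule allows exactly the windows of standard profiles, and $Y$ is obtained from its solutions by erasing the labels.

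If $v\neq 0$ and $(v,z)\in\Theta$, a standard profile gives the required occurrence. Conversely, let $e$ be any solution that shows $\sigma$ at $a$ and $\tau_z$ at $b$. Standard profiles are closed under translation, so on each neighborhood $c+N$ the profile $e$ coincides with some standard profile. We prove in three steps that $(b-a,z)\in\Theta$.

\noindent{\em Step 1: each player $c$ has the label $(\overline{c-a},\overline{c-b})$ in $e$.} The first component is correct at $a$, because in standard profiles $\sigma$ always comes with the first component $\overline0$. Suppose that it is correct at $c$, and let $c'$ be a neighbor of $c$ at a larger graph distance from $a$. On $c+N$, the profile $e$ coincides with a standard profile whose source is at some $a'$. Then $\overline{c-a'}=\overline{c-a}$, and~(\ref{outward}) gives $\overline{c'-a'}=\overline{c'-a}$. By induction, the first component is correct everywhere. The same argument, started at $b$, applies to the second component.

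\noindent{\em Step 2: the numbers are correct.} Call a track of direction $j$ {\em anchored} if it contains $c-b$ for some $c$ with $|c_j-a_j|\le1$. We claim that each player $c$ with $c-b$ on an anchored track shows~(\ref{counter}) in $e$.

By Step 1, such a player lies on the same track in any standard profile that agrees with $e$ at $c$. If $|c_j-a_j|\le1$, then her label determines $c_j-a_j$ exactly, so the claim holds for her. Two consecutive players $c$ and $c+2\epsilon_j$ on the track both belong to $c+\epsilon_j+N$. Their numbers therefore come from one standard profile, and the second exceeds the first by $2$ modulo $\mu$. The claim follows by induction along the track in both directions.

\noindent{\em Step 3: one window checks the table.} If $d\ge2$, all tracks are anchored; let $c^*=b$. If $d=1$, the two tracks whose elements have the sign of $a-b$ are anchored; let $c^*$ be the neighbor of $b$ on the side of $a$. In both cases $c^*+N$ contains $b$. For each direction $j$ and each of the two moduli, it also contains a player $c$ such that $c-b$ is on an anchored track with that direction and modulus.

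On $c^*+N$, the profile $e$ coincides with a standard profile whose source is at some $a'$. Its only sink must be $\tau_z$ at $b$, so $(b-a',z)\in\Theta$. By Step 2, $a_j\equiv a'_j$ modulo $p$ and modulo $q$ for every $j$. Hence $(b-a,z)\in\Theta$.
\end{proof}

\subsection{Tables on the circle}

On a circle, signs cannot prevent a second source. We use divisibility instead.

\begin{lemma}\label{circle}
There is an absolute constant $h$ with the following property. If $\gcd(p,m)=1$ and $4p^2<m\le p^3$, then for each $(p,q)$-table $\Theta$ there is an $h$-sofic set $Y\subseteq S^{\Z_m}$ such that, for $0<v<m$, the pair $(\sigma,\tau_z)$ occurs in $Y$ at displacement $v$ if and only if $(v,z)\in\Theta$.
\end{lemma}
\begin{proof}
Call a word $x_0\dots x_{\ell-1}$ a {\em lap} if $\ell\equiv m\pmod p$ and the following holds for some $(v,z)\in\Theta$ with $0<v<\ell$. We have $x_0=\sigma$ and $x_v=\tau_z$, the other letters are
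$$x_c=\begin{cases}
c\bmod p&\mbox{if $c-v$ is odd},\\
c\bmod q&\mbox{if $c-v$ is even and negative},\\
\min(p,\lfloor c/p\rfloor-\lfloor v/p\rfloor)&\mbox{if $c-v$ is even and positive},
\end{cases}$$
and the third case produces the value $p$ at least once.

Label position $c$ by four items: $\min(c,2)$, the parity of $c-v$, whether $c\ge v$, and whether the third case has produced $p$ so far. For $c\ge3$, the letters and labels at $c-2$ and $c-1$ determine the following data.
\begin{enumerate}
\item They determine $c\bmod p$, since one of these positions falls under the first case.
\item If $c\le v$, they determine $c\bmod q$, since the other falls under the second case.
\item If $c-v$ is even and positive, they determine $x_c$. Indeed, $x_{c-1}$ determines the increment $\lfloor c/p\rfloor-\lfloor(c-2)/p\rfloor$, and $x_{c-2}$ is the previous value, with the sink read as $0$.
\end{enumerate}
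For $c=1,2$, the label at $c-1$ determines $c$ itself.

So we can define a rule which says that the last entry of each window is a correct continuation, with the correctly updated label. There are three kinds of continuation. The first is the next number. The second is a sink $\tau_z$, provided that no sink has appeared yet, the updated parity is even, and $(c,z)\in\Theta$. The third is a new source, with a fresh label of either parity, provided that the value $p$ has been produced and $c\equiv m\pmod p$. Reading a solution from one source to the next, we see that the solutions containing a source are exactly the labeled cyclic concatenations of laps.

Suppose that a solution consists of $j$ laps. Each lap has a position $c$ with $\lfloor c/p\rfloor\ge p$, so it is longer than $p^2$. Hence $j<m/p^2\le p$. Adding up the lengths gives $m\equiv jm\pmod p$, so $p$ divides $j-1$. Thus $j=1$. It follows that $(\sigma,\tau_z)$ occurs at displacement $v$ only if $(v,z)\in\Theta$.

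Conversely, let $(v,z)\in\Theta$ and $0<v\le m/2$. The formulas above define a lap of length $m$, because the third case produces $p$ at $c=v+2p^2<m$. To cover $v>m/2$, apply the same construction to the table $\{(m-v,z)\mid(v,z)\in\Theta\}$, reflect the circle, and take the union of the two sets.
\end{proof}

\subsection{Combining two tables}\label{combine}

A table sees the displacement only modulo $p$ and $q$. A third residue is supplied by the index of the sink.

\begin{theorem}\label{small}
For each $d$ there is a constant $C_d$ such that, for each admissible $D\subseteq\Z^d$ and each $n\ge1$, some game $G$ on the grid with at most $C_d\,n^{d/(2d+1)}$ strategies satisfies
$$\Delta(G)\cap[-n,n]^d=D\cap[-n,n]^d.$$
There is a constant $C$ such that, for each $m\geq 3$ and each admissible $D\subseteq\Z_m$, some game $G$ on the circle with at most $Cm^{1/3}$ strategies satisfies $\Delta(G)=D$.
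\end{theorem}
\begin{proof}
On the grid, let $Q$ be the set of nonzero integer vectors in $[-n,n]^d$, and put
$$r=\lceil(2n+1)^{1/(2d+1)}\rceil,\qquad p=r^d+1,\qquad q=2r^d+1.$$
These numbers are pairwise coprime, and $pqr>2n+1$.

On the circle, let $Q=\{1,\dots,m-1\}$. By Bertrand's postulate, the interval $(m^{1/3},32m^{1/3}]$ contains five primes. At most two of them divide $m$. Let $p,q,r$ be three that do not, so that $pqr>m$. Theorem~\ref{realization} covers any finite set of values of $m$ at the cost of increasing $C$. We may therefore assume that $4p^2<m$ and $4r^2<m$.

In both cases, different elements of $Q$ are different modulo $pqr$. Let $Z=\Z_r^d$, let $K=\max(p,q,r)$, and define
\begin{align*}
\Theta_1&=\{(v,\,w\bmod r)\mid w\in Q\setminus D,\ v\equiv w\ (\mathrm{mod}\ pq)\},\\
\Theta_2&=\{(v,z)\mid z\neq v\bmod r\}.
\end{align*}
The first is a $(p,q)$-table and the second is an $(r,r)$-table. Apply Lemma~\ref{grid} or Lemma~\ref{circle} to each, and let $Y$ be the union of the two resulting sets. Its number of labels depends only on $d$.

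Let $v\in Q$. By the choice of $\Theta_2$, the pair $(\sigma,\tau_z)$ occurs at displacement $v$ for each $z\ne v\bmod r$. For $z=v\bmod r$, it occurs if and only if $v\equiv w\pmod{pqr}$ for some $w\in Q\setminus D$, which means that $v\notin D$. So $v$ is open if and only if $v\notin D$.

Since $D=-D$ and $0\in D$, the game of Lemma~\ref{open} has the required dependence set. The bound on its size follows from $|S|=K+2+r^d$.
\end{proof}

\subsection{Completeness: final steps}

\begin{theorem}[strong completeness]\label{strong}
Let $\Gamma$ be any nontrivial group with a finite symmetric generating set. For $\Psi\subseteq\Phi$ and $\phi\in\Phi$, we have $\Psi\vdash\phi$ if and only if $\phi$ holds in every cellular game in which all formulas of $\Psi$ hold. It is enough to consider countable games, and finite games if $\Psi$ is finite.
\end{theorem}
\begin{proof}
One direction is proved in Section~\ref{soundness}. Suppose that $\Psi\nvdash\phi$, and extend $\Psi\cup\{\neg\phi\}$ to a maximal consistent set $M$. If $D_M$ is empty, let $G$ be a game with one strategy. Otherwise, apply Theorem~\ref{realization} to $D_M$. In both cases $\Delta(G)=D_M$. By Lemma~\ref{mcs}, $G$ satisfies $\Psi$ and refutes $\phi$.

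If $\Psi$ is finite and $D_M$ is nonempty, first intersect $D_M$ with a finite admissible set that contains all displacements of $\Psi$ and $\phi$. The resulting game is finite.
\end{proof}

\begin{theorem}[completeness with the optimal bound]\label{optimal}
For $d,n\ge1$, let $k_d(n)$ be the least $k$ with the following property: every formula of range at most $n$ that holds in all games on $\Z^d$ with at most $k$ strategies is provable. For $m\ge3$, define $k^\circ(m)$ in the same way for all formulas on the circle $\Z_m$. Then, with the constants of Theorem~\ref{small},
$$n^{d/(2d+1)}\le k_d(n)\le C_d\,n^{d/(2d+1)},\qquad \lfloor m/2\rfloor^{1/3}\le k^\circ(m)\le Cm^{1/3}.$$
\end{theorem}
\begin{proof}
For the upper bounds, repeat the previous proof with $\Psi=\varnothing$, using Theorem~\ref{small} in place of Theorem~\ref{realization}.

For the lower bounds, let $B$ be $\Z^d\cap[-n,n]^d$ or $\Z_m$, respectively. It has $2^t$ admissible subsets, where $t=((2n+1)^d-1)/2\ge n^d$ on the grid and $t=\lfloor m/2\rfloor$ on the circle. For each such subset $D$, consider the formula
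$$\neg\Bigl(\bigwedge_{v\in B\setminus D}0\parallel v\ \wedge\ \bigwedge_{v\in D}\neg(0\parallel v)\Bigr).$$
A game $G$ refutes it exactly when $\Delta(G)\cap B=D$. By Theorem~\ref{realization} and soundness, it is unprovable. So, if $k$ has the stated property, then games with at most $k$ strategies have at least $2^t$ different dependence sets.

On the other hand, rename the strategies of such a game so that they lie in $\{1,\dots,k\}$. Its equilibria are determined by its set of best-response windows, which is a subset of $\{1,\dots,k\}^{2d+1}$. There are at most $2^{k^{2d+1}}$ such sets. Therefore $k^{2d+1}\ge t$.
\end{proof}

\section{Finite Games}\label{finite}

On the grid, Theorem~\ref{small} controls the dependence set inside a box. In this section we prescribe the whole set.

For a finite game $G$ on the line, we use its {\em transition graph}. The vertices are the pairs $(e_0,e_1)$ and the edges are $(e_0,e_1)\to(e_1,e_2)$, for $e\in NE(G)$. Each finite walk extends to a two-way infinite one, and the two-way infinite walks spell exactly the equilibria. Hence $(x,y)$ occurs at a displacement $t\ge0$ if and only if a walk of length $t$ leads from a vertex with first entry $x$ to a vertex with first entry $y$.

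\subsection{The smallest game equivalent to $G_n$}

Lemma~\ref{hiding} loses a constant factor. In the following special case, only an additive constant is lost.

\begin{lemma}\label{words}
Let $A$ be a finite set, $\sigma\in A$, and $W\subseteq A^3$. Call a word over $A$ legal if all its triples of consecutive letters are in $W$. There is a game $G$ on the line with $|A|+8$ strategies such that $0\in\Delta(G)$ and, for $t\ge1$, we have $t\notin\Delta(G)$ if and only if some legal word $x_0\dots x_t$ has $x_0=x_t=\sigma$.
\end{lemma}
\begin{proof}
Add four letters, the {\em spacers}, one for each choice of a left bit and a right bit. Give the letters of $A\setminus\{\sigma\}$ the left bit $0$ and the right bit $0$. Define the {\em rank} of a pair $(x,y)$ as follows:
\begin{enumerate}
\item it is $1$ if $x,y\in A$,
\item it is $0$ if $x$ is a spacer and $y=\sigma$, and $2$ if $x=\sigma$ and $y$ is a spacer,
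\item in all other cases, it is $0$ if the right bit of $x$ equals the left bit of $y$, and $2$ if it does not.
\end{enumerate}
Allow the window $(x,y,z)$ if the rank of $(x,y)$ is at most that of $(y,z)$ and $(x,y,z)\notin A^3\setminus W$.

A word with at least two letters, all of whose triples are allowed, extends to a solution. To see this, add spacers on the left so that all new pairs have rank $0$, and on the right so that all new pairs have rank $2$. In particular, all pairs occur at displacement $1$.

Let $t\ge2$ and $(x,y)\ne(\sigma,\sigma)$. Put $t-1$ spacers between $x$ and $y$. If $x\ne\sigma$, choose their bits so that all ranks are $0$. If $x=\sigma$, then $y\neq\sigma$, and we choose them so that all ranks are $2$. Thus $(x,y)$ occurs at displacement $t$.

It remains to consider $(\sigma,\sigma)$. A legal word extends to a solution, since all its ranks are $1$. Conversely, suppose that a solution contains $x_0\dots x_t$ with $x_0=x_t=\sigma$. The first pair of this word has rank at least $1$, and the last has rank at most $1$. Ranks do not decrease, so all are $1$, and the word is legal. Apply Lemma~\ref{rule}.
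\end{proof}

The upper bound below encodes the automaton from~\cite{gasarch}, which combines small prime cycles with a long cycle that has one shortcut. The latter graph goes back to Wielandt~\cite{wielandt}.

\begin{theorem}\label{single}
For $n\ge3$, let $\kappa(n)$ be the least number of strategies of a game on the line with dependence set $\{-n,0,n\}$. Then
$$n^{1/4}<\kappa(n)\le n^{1/4}+O(\log^2n).$$
\end{theorem}
\begin{proof}
{\em Upper bound.} Let $k=\lceil n^{1/4}\rceil+1$ and $\ell=k^2$, so that $n<(\ell-1)^2$. Take a cyclic word $\langle w_i\rangle_{i\in\Z_\ell}$ over $k$ letters in which each ordered pair of letters appears exactly once. This is a de Bruijn word, given by an Euler circuit of the complete directed graph with loops. Rotate it so that $w_0=w_1$, and call the pair $(w_i,w_{i+1})$ {\em state} $i$. With a new letter $\sigma$, put into $W$ the triples
$$(w_i,w_{i+1},w_{i+2})\mbox{ for all $i$},\quad (w_{-1},w_0,w_2),\quad(\sigma,w_1,w_2),\quad(w_{n-3},w_{n-2},\sigma).$$
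Triples of the first kind lead from state $i$ to state $i+1$. The next one is a shortcut from state $-1$ to state $1$. For $t\geq 2$, the legal words $\sigma x_1\dots x_{t-1}\sigma$ correspond to walks with $t-3$ steps from state $1$ to state $n-3$.

A walk from state $1$ with $t-3$ steps can use the shortcut exactly $j$ times if and only if $j(\ell-1)\le t-3$. It then ends in state $t-2+j$. For $t=n$, we would need $j\equiv-1\pmod\ell$, and hence $(\ell-1)^2\le n-3$, which is false. For $t\ge\ell^2$, all of $j=0,\dots,\ell-1$ are available, so a legal word exists.

By Chebyshev's estimate, the primes up to some bound $O(\log n)$ have product at least $\ell^2$. For each of these primes $p$, add new letters $c_i$, where $i\in\Z_p$. Put into $W$ all triples of the words
$$\sigma c_1c_2\dots c_{t-1}\sigma\quad\mbox{with $t\ge2$ and $t\not\equiv n\pmod p$}.$$
This adds $O(\log^2n)$ letters. No triple has $\sigma$ in the middle or mixes different groups of letters. Hence the displayed words are the only new legal words from $\sigma$ to $\sigma$, and none has $t=n$. If $2\le t<\ell^2$ and $t\ne n$, then $0<|t-n|<\ell^2$, so one of our primes does not divide $t-n$. Finally, the word $\sigma\sigma$ is legal. Thus $n$ is the only missing positive value of $t$, and Lemma~\ref{words} gives the bound.

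\noindent{\em Lower bound.} Let $G$ have $k$ strategies and dependence set $\{-n,0,n\}$. Its transition graph has at most $\ell=k^2$ vertices. Suppose that $n\ge\ell^2$, and let $x$ and $y$ be any strategies that occur. The pair $(x,y)$ occurs at displacement $n+\ell!$. A walk that witnesses this visits a vertex $\gamma$ lying on a cycle of some length $c\le\ell$.

Take a shortest walk with the same ends that visits $\gamma$ and whose length $t$ is congruent to $n$ modulo $c$. Split it at $\gamma$ into parts of lengths $t_1$ and $t_2$. Any $\ell$ consecutive steps contain a nonempty closed subwalk. If $\lfloor t_1/\ell\rfloor+\lfloor t_2/\ell\rfloor\ge c$, then there are $c$ non-overlapping closed subwalks, each inside one part. By the pigeonhole principle for partial sums, some nonempty subfamily of them has total length divisible by $c$. Deleting it contradicts minimality. Hence
$$t\le(c-1)\ell+2(\ell-1)=(c+1)(\ell-1)+c-1<n+c.$$
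Since $t\equiv n\pmod c$, we get $t\le n$. Adding turns around the cycle at $\gamma$ gives a walk of length exactly $n$. So $n\notin\Delta(G)$, a contradiction. Therefore $n<k^4$.
\end{proof}

\subsection{All dependence sets of finite games}

We need the following result of Durand, Romashchenko, and Shen~\cite[Theorem~1]{drs}, obtained independently by Aubrun and Sablik~\cite{as}.

\begin{lemma}[\cite{drs,as}]\label{simulation}
Let $A$ be finite, and let $L\subseteq A^{\Z}$ be the set of sequences that avoid a recursively enumerable set of words. Then the set of configurations $(i,j)\mapsto w_i$ with $w\in L$ is the image, under a letter-to-letter map, of a set of configurations on $\Z^2$ over a finite alphabet that is defined by finitely many forbidden $M\times M$ patterns, for some $M$.
\end{lemma}

This set is $h$-sofic for some $h$: label each player by the $M\times M$ pattern at her position, and require the patterns of neighbors to agree where they overlap. Requiring constancy along the remaining axes gives the same conclusion for the profiles $c\mapsto w_{c_1}$ on $\Z^d$, for any $d\ge2$.

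\begin{theorem}\label{classification}
An admissible set $D\subseteq\Z^d$ is the dependence set of a finite game on the grid if and only if
\begin{enumerate}
\item $d=1$ and $D\cap\mathbb N$ is eventually periodic, or
\item $d\ge2$ and $D$ is recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Let $d=1$. Whether $t\geq 0$ belongs to $\Delta(G)$ is determined by the $t$-th Boolean power of the adjacency matrix of the transition graph. The sequence of these powers is eventually periodic.

Let $d\ge2$. The best-response windows and the strategies that occur form two fixed finite lists. By compactness, $(x,y)$ fails to occur at displacement $v$ if and only if some finite box containing $0$ and $v$ cannot be filled, with $x$ at $0$ and $y$ at $v$, so that all windows inside the box are allowed. Searching through all boxes enumerates $\Delta(G)$.

\noindent$(\Leftarrow)$ Let $S=\{\sigma,\tau,0\}$, with a single sink $\tau$. By Lemma~\ref{open}, it suffices to find an $h$-sofic set, for any $h$, whose open displacements are exactly those outside $D$.

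\noindent{\em Case I}: $d=1$. Let $D\cap\mathbb N$ have period $p$ from $t_0\ge1$ on. Identify two integers if they have the same sign, have absolute values at least $t_0$, and are congruent modulo $p$. There are finitely many classes, $\{0\}$ is a class, and $D$ is a union of classes. Consider the profile in which $c$ is labeled by its class and shows $\sigma$ if $c=0$, $\tau$ if $c\notin D$, and $0$ otherwise. Allow exactly its windows. The classes have property~(\ref{outward}). As in Step 1 of Lemma~\ref{grid}, any solution with $\sigma$ at $0$ has the same labels as this profile, and hence equals it. So $v$ is open if and only if $v\notin D$.

\noindent{\em Case II}: $d\ge2$. Let $A$ be the set of all subsets of $\{0,\dots,d\}$, whose elements we call {\em marks}. Let $L$ consist of the sequences in which there are no positions $t_0,\dots,t_d$ such that each $t_i$ carries mark $i$ and
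$$(t_1-t_0,\dots,t_d-t_0)\in D.$$
The forbidden words are recursively enumerable. By Lemma~\ref{simulation}, finitely many labels can express that the marks of player $c$ are $w_{c_1}$, for an arbitrary $w\in L$.

For $2\le i\le d$, add two bits $\lambda_i$ and $\mu_i$ to the labels. Require that $\lambda_i(c)$ depend only on $c_1-c_i$ and that $\mu_i(c)$ depend only on $c_i$. These requirements amount to invariance under the appropriate steps $\epsilon_j$ and $\epsilon_1+\epsilon_i$, each of which fits inside a window. Finally, require that
\begin{enumerate}
\item a player who shows $\sigma$ has mark $0$ and all $\lambda_i=1$,
\item a player who shows $\tau$ has mark $1$ and all $\mu_i=1$,
\item a player with $\lambda_i=\mu_i=1$ has mark $i$.
\end{enumerate}

Suppose that a solution shows $\sigma$ at $0$ and $\tau$ at $v$. Then $w$ has mark $0$ at position $0$ and mark $1$ at position $v_1$. For $i\ge2$, the player $v_i(\epsilon_1+\epsilon_i)$ has $\lambda_i=\mu_i=1$, so $w$ has mark $i$ at position $v_i$. Since $w\in L$, we get $v\notin D$.

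Conversely, let $v\notin D$. Show $\sigma$ only at $0$ and $\tau$ only at $v$. Put $\lambda_i(c)=1$ exactly when $c_1=c_i$, and $\mu_i(c)=1$ exactly when $c_i=v_i$. Let $w$ have mark $0$ only at position $0$, and each mark $i\ge1$ only at position $v_i$. Then $w\in L$ and all requirements hold, so $v$ is open.
\end{proof}

\section{Conclusion}\label{conclusion}

The logic of interchangeability between two players is the same on all the Cayley graphs considered here. The geometry becomes visible when strategies are limited. On grids, the dimension determines both the order of the number of strategies needed for completeness and the class of relations that finite games can realize.

Several questions remain. The constants in Theorem~\ref{optimal} are large, and we have not determined their best values. We have also not determined the optimal number of strategies on other Cayley graphs, such as trees. Finally, our language compares single players, and we do not know a complete axiomatization of interchangeability between sets of players in cellular games, even on the line.

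\begin{thebibliography}{10}

\bibitem{as}
Nathalie Aubrun and Mathieu Sablik.
\newblock Simulation of effective subshifts by two-dimensional subshifts of finite type.
\newblock {\em Acta Applicandae Mathematicae}, 126:35--63, 2013. arXiv:1602.06095.

\bibitem{dp}
Constantinos Daskalakis and Christos~H. Papadimitriou.
\newblock The complexity of games on highly regular graphs.
\newblock In {\em European Symposium on Algorithms (ESA)}. Springer, 2005.

\bibitem{drs}
Bruno Durand, Andrei Romashchenko, and Alexander Shen.
\newblock Effective closed subshifts in 1D can be implemented in 2D.
\newblock arXiv:1003.3103, 2010.

\bibitem{gasarch}
William Gasarch, Erik Metz, Zan Xu, Yuang Shen, and Sam Zbarsky.
\newblock Small NFA's for cofinite unary languages.
\newblock Manuscript, University of Maryland, 2020.

\bibitem{gpp}
Dan Geiger, Azaria Paz, and Judea Pearl.
\newblock Axioms and algorithms for inferences involving probabilistic independence.
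\newblock {\em Information and Computation}, 91(1):128--141, 1991.

\bibitem{hn}
Kristine Harjes and Pavel Naumov.
\newblock Cellular games, Nash equilibria, and Fibonacci numbers.
\newblock In {\em Logic, Rationality, and Interaction (LORI-IV)}, pages 149--161. Springer, 2013.

\bibitem{mn}
Sara Miner More and Pavel Naumov.
\newblock Logic of secrets in collaboration networks.
\newblock {\em Annals of Pure and Applied Logic}, 162(12):959--969, 2011.

\bibitem{nash}
John Nash.
\newblock Non-cooperative games.
\newblock {\em Annals of Mathematics}, 54(2):286--295, 1951.

\bibitem{np}
Pavel Naumov and Margaret Protzman.
\newblock Equilibria interchangeability in cellular games.
\newblock arXiv:1402.1156, 2014.

\bibitem{wielandt}
Helmut Wielandt.
\newblock Unzerlegbare, nicht negative Matrizen.
\newblock {\em Mathematische Zeitschrift}, 52:642--648, 1950.

\end{thebibliography}

\end{document}
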